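\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\RVar{\mathrm{RVar}}
\def\Err{\mathrm{Err}}
\def\UE{\mathrm{UE}}
\def\MCB{\mathrm{MCB}}
\def\Pois{\mathrm{Pois}}
\def\Ber{\mathrm{Ber}}
\def\cS{\mathcal{S}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cN{\mathcal{N}}
\def\cU{\mathcal{U}}

\title{Unbiased Test Error Estimation in the Poisson Means Problem\\ with a Nearly Optimal Number of Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Poisson means problem, Hudson's lemma gives an unbiased estimator of the test error of an arbitrary algorithm, at the cost of $n$ extra runs of the algorithm. The coupled bootstrap uses fewer runs but changes the target. We determine, up to logarithmic factors, how many runs exact unbiasedness requires if the added variance is to stay below the algorithm's mean squared sensitivity to one count. This sensitivity also bounds the error that the algorithm's dependence on the data causes in Hudson's estimator. The answer is $\sqrt{d(\mu)}$, where $d(\mu)=1+\sum_{i=1}^n(1+\mu_i)^{-1}$. Our estimator is a multilevel coupled bootstrap that adds counts as well as removing them. It is conditionally unbiased for Hudson's estimator for every algorithm. Its variance bound assumes only polynomially bounded means and polynomial growth of the fitted values (their logarithms, under deviance). The lower bound holds in the worst case over a neighborhood of any polynomially bounded mean vector, for every adaptive black-box estimator that is unbiased for all bounded algorithms. Thus about $\sqrt n$ runs are needed at low counts, while polylogarithmically many suffice once all means reach order $n$. When the means range over $[0,1]$, we show that allowing bias does not reduce the cost by more than logarithmic factors.
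\end{abstract}

\section{Introduction}

We study how much computation is needed to estimate test error in the Poisson means problem. The data are
\[
Y_i\sim\Pois(\mu_i),\quad\text{independently, for } i=1,\dots,n,
\]
and an algorithm $g:\Z_+^n\to\R_+^n$ estimates $\mu$. The loss is a Bregman divergence $D_\phi(a,b)=\phi(a)-\phi(b)-\langle\nabla\phi(b),a-b\rangle$. Throughout, it is either squared loss, with $\phi(x)=\|x\|_2^2$, or Poisson deviance, with $\phi(x)=2\sum_i x_i(\log x_i-1)$ and $g$ positive. We write
\[
h(y)=\nabla\phi(g(y)),
\]
so that $h=2g$ or $h=2\log g$. We call $g$ \emph{bounded} if $h$ is bounded. With $\tilde Y$ an independent copy of $Y$, the conditional and expected test errors are
\[
\Err(g\,|\,Y)=\E[D_\phi(\tilde Y,g(Y))\,|\,Y],\qquad \Err(g)=\E[\Err(g\,|\,Y)].
\]

\citet{olt22} describe two ways to estimate $\Err(g)$. One is exactly unbiased, but reruns $g$ for every coordinate, which is prohibitive for an image. The other is their coupled bootstrap (CB). It works with any number of runs, but is unbiased for the test error in a problem with mean $(1-p)\mu$. Our question is how far the number of runs can be reduced without changing the target or losing accuracy.

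\subsection{Hudson's estimator and its error}

Hudson's lemma \citep{hudson} states that $\mu_i\E[f(Y)]=\E[Y_if(Y-e_i)]$ for integrable $f$. Here $e_i$ is the $i$th basis vector, and terms with $Y_i=0$ are zero. It yields the unbiased estimator
\begin{equation}\label{eq:ue}
\UE(g)=\phi(Y)-\phi(g(Y))+\langle h(Y),g(Y)\rangle-H,\qquad H=\sum_{i=1}^nY_i\,h_i(Y-e_i).
\end{equation}
Only $H$ is expensive. To describe the error of $\UE(g)$, let $\Delta_jf(y)=f(y+e_j)-f(y)$, and define the \emph{sensitivity} of $g$ at $\mu$ by
\begin{equation}\label{eq:sens}
\cS(g)=\sum_{i,j}\mu_i\mu_j\,\E[(\Delta_jh_i(Y))^2]+\sum_i\mu_i\,\E[(\Delta_ih_i(Y))^2].
\end{equation}
The second sum is at most the first if all means are at least 1. For a constant $A\geq1$, we will use the conditions
\begin{equation}\label{eq:growth}
\|\mu\|_\infty\leq n^A,\qquad \|h(y)\|_\infty\leq(n+\|y\|_\infty)^A\quad\text{for all } y.
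\end{equation}
The next result is a consequence of standard Poisson calculus \citep{last}. Appendix \ref{app:hudson} gives a proof.

\begin{proposition}\label{prop:hudson}
Assume \eqref{eq:growth}, and let $\bar h=\E[h(Y)]$. Then
\[
\UE(g)-\Err(g\,|\,Y)=\big\{\phi(Y)-\E[\phi(Y)]-\langle\bar h,Y-\mu\rangle\big\}-\zeta,\qquad\text{where }\ \E[\zeta^2]\leq2\cS(g).
\]
If $\Delta_jh_i=\Delta_ih_j$ for all $i,j$ and all means are at least 1, then also $\E[\zeta^2]\geq\cS(g)/2$.
\end{proposition}

The term in braces is the error that $\UE$ makes for a constant algorithm. So $\cS(g)$ bounds the additional error that arises because $g$ depends on the data. The symmetry condition holds under deviance for every posterior mean, since these have the form $g_i(y)=w(y+e_i)/w(y)$.

For a sense of scale, suppose that one extra count moves $g$ by at most 1 in Euclidean norm, as with least squares under a convex penalty. If all means equal $M\geq1$, then $\cS(g)\leq8nM^2$ under squared loss. This is the order of the variance of $\|Y-\mu\|_2^2$. Our variance bound does not assume such stability, or that $\cS(g)$ is known.

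\subsection{Counting runs}

A \emph{$B$-run estimator} $T$ is given $Y$ and $g(Y)$. It may then evaluate $g$ at up to $B$ points of $\Z_+^n$, chosen adaptively and with the help of an independent random seed. It has no other access to $g$ or $\mu$. We call $T$ \emph{universally unbiased} if $\E[T]=\Err(g)$ for all $\mu\in(0,\infty)^n$ and all bounded $g$.

The Poisson family is complete, so universal unbiasedness forces $\E[T\,|\,Y]=\UE(g)$ for bounded $g$. The mean squared error of $T$, for either $\Err(g)$ or $\Err(g\,|\,Y)$, then exceeds that of $\UE(g)$ by the \emph{reducible variance}
\[
\RVar(T)=\E[\Var(T\,|\,Y)]=\E[(T-\UE(g))^2].
\]
We seek the smallest $B$ at which $\RVar(T)$ can be held to the order of $\cS(g)$ for all algorithms at once.

Sampling $B$ of the $n$ summands of $\UE(g)$ without replacement, as in \citet{olt22}, needs $B$ of order $n$. Indeed, for $g(y)=y$, squared loss and unit means, it has $\RVar=4n(n-B)/B$, whereas $\cS(g)=8n$. We will see that the right order is $\sqrt{d(\mu)}$, up to logarithmic factors, where
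\begin{equation}\label{eq:d}
d(\mu)=1+\sum_{i=1}^n\frac1{1+\mu_i}.
\end{equation}

\subsection{Summary of contributions}

\begin{itemize}
\item In Section \ref{sec:mcb}, we construct a multilevel coupled bootstrap (MCB) estimator. Its conditional expectation given $Y$ is $\UE(g)$, for every $g$.

\item In Section \ref{sec:rvar}, we prove under \eqref{eq:growth} that its reducible variance is at most $\cS(g)\sqrt{d(\mu)}/B$, up to logarithmic factors and an additive $n^{-A}$. This holds for any $B$ of order at least $\log^2n$.

\item In Section \ref{sec:lower}, we prove that no universally unbiased estimator improves on this by more than logarithmic factors, in the worst case near any polynomially bounded $\mu$, when $B$ is logarithmically smaller than $\sqrt{d(\mu)}$. For means in $[0,1]$ and the conditional test error, we prove the corresponding bound for biased estimators too.

\item In Section \ref{sec:discussion}, we describe the limitations of these results.
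\end{itemize}

\subsection{Related work}

The closest work is \citet{olt22}, from which we take the problem, the estimator \eqref{eq:ue} and the notion of reducible variance. In the Gaussian model the computational question has a simple answer for weakly differentiable algorithms. One small random perturbation estimates the divergence in Stein's formula, with vanishing bias \citep{ramani}. \citet{liu} and \citet{chatto} study antithetic versions of this idea. Their reducible variance is controlled by the mean squared Frobenius norm of the Jacobian, which is the Gaussian counterpart of \eqref{eq:sens}. The same quantity controls the error of Stein's estimator \citep{bellec}.

For Poisson data, the fast methods we know of either thin the data or replace the differences in Hudson's formula by Taylor approximations \citep{lemontagner,soltanayev}. Both introduce bias. We are not aware of earlier lower bounds on the number of runs in this model. For i.i.d.\ data, \citet{luo} prove limits on black-box evaluation of algorithms, \citet{nachum} prove limits on $k$-fold cross-validation, and \citet{feldman} study when the error of a known algorithm can be estimated at all. Our access model is in the spirit of the first of these.

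We use several known ideas. Removing bias with a telescoping sum comes from multilevel Monte Carlo \citep{giles,rhee}. The last step of our lower bound is a form of the sequential Cram\'er--Rao argument of \citet{wolfowitz}, close to the decision tree inequality of \citet{odonnell}. The hard algorithms are built from the logarithmic scoring rule of \citet{good}.

\section{Multilevel coupled bootstrap estimator}\label{sec:mcb}

\subsection{Reduction to binary vectors}

Fix a parity, even or odd, and let $z_i$ be the element of $\{Y_i,Y_i+1\}$ with that parity. For $z_i\geq1$, define $X_i\in\{0,1\}$ by $Y_i=z_i-1+X_i$. The ratio of the Poisson probabilities of $z_i$ and $z_i-1$ is $\mu_i/z_i$. Hence, given $z$, the $X_i$ are independent, with
\begin{equation}\label{eq:pi}
X_i\sim\Ber(\pi_i),\qquad\pi_i=\frac{\mu_i}{\mu_i+z_i}.
\end{equation}
When $z_i$ is large, $\pi_i$ is typically within about $z_i^{-1/2}$ of $1/2$. Replacing $X_i$ by a fair coin therefore nearly preserves the law of the data, although $\mu_i$ is unknown. This is why large counts will be cheap.

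Let $L=C_0\log n$, where $C_0$ is a large constant depending only on $A$. Let $K=\lceil\log_2n\rceil$ and $G=\lceil A\log_2n\rceil+1$. Divide the coordinates with $z_i\geq1$ into groups
\[
I_0=\{i:1\leq z_i\leq100L\},\qquad I_k=\{i:2^{k-1}\cdot100L<z_i\leq2^k\cdot100L\},\quad k=1,\dots,G-1,
\]
where the upper limit is dropped for the last group. We call $I_0$ the \emph{dim} group and the others \emph{bright}. Empty groups are ignored.

For a group $I$ and $x\in\{0,1\}^I$, let $y(x)$ have coordinates $z_j-1+x_j$ for $j\in I$, and $Y_j$ for $j\notin I$. For $i\in I$, define
\[
F_i(x)=z_i\,h_i(y(x)),\qquad f_i(x)=F_i(x^{i\to0}),\qquad H_I=\sum_{i\in I}X_if_i(X),
\]
where $x^{i\to a}$ is $x$ with its $i$th coordinate set to $a$. One run of $g$ gives the whole vector $F(x)$. Each $i$ with $Y_i\geq1$ has $X_i=1$ for exactly one parity. So $H$ is the sum of $H_I$ over both parities and all groups.

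\subsection{Proposed estimator}

Fix a group $I=I_k$, and set
\[
m=|I|,\qquad b=2^{-k/2},\qquad w_I=1+b\sqrt m,\qquad t_\ell=\frac{2^{\ell-K}}{15L^2w_I},\quad\ell=0,\dots,K.
\]
Let $\gamma=0$ for the dim group and $\gamma=1/2$ for a bright group. Draw independent $U_j\sim\mathrm{Unif}(0,1)$ and $W_j\sim\Ber(\gamma)$ for $j\in I$, and define
\[
X_j(t)=\begin{cases}W_j&\text{if }U_j\leq t,\\X_j&\text{otherwise,}\end{cases}
\qquad
\sigma_{\ell j}=\frac{X_j\,1\{U_j\leq t_\ell,\,W_j=0\}}{(1-\gamma)t_\ell}.
\]
Thus counts are only removed in the dim group, and are both removed and added in a bright group. The weight $\sigma_{\ell j}$ marks a removed count, and $\E[\sigma_{\ell j}\,|\,Y]=X_j$. Form the increments
\begin{equation}\label{eq:incr}
V_{\ell i}=F_i(X(t_\ell))-F_i(X(t_{\ell+1}))\quad\text{for }\ell<K,\qquad V_{Ki}=F_i(X(t_K)).
\end{equation}
We also use a control path $X'(t)$. In a bright group it is an independent copy of the path $X(t)$ given $Y$. In the dim group it is the constant path $X'(t)=X$. Define $V'_{\ell i}$ from $X'(t)$ as in \eqref{eq:incr}. Finally, draw $J$ uniformly from $I$, and set
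\begin{equation}\label{eq:chain}
\hat H_I=mX_J\big[f_J(X)-f_J(X(t_0))\big]+\sum_{\ell=0}^K\sum_{i\in I}\Big(\sigma_{\ell i}V_{\ell i}-(\sigma_{\ell i}-X_i)V'_{\ell i}\Big).
\end{equation}
One copy of $\hat H_I$ takes at most $2K+4$ runs.

Given a budget $B\geq2G(4K+8)$, let $R=\lfloor B/(4K+8)\rfloor$. For each parity and each group, average
\[
R_I=\Big\lceil\frac{R\,w_I}{2\sum_{I'}w_{I'}}\Big\rceil
\]
copies of $\hat H_I$, where the sum is over the groups of that parity. All copies are independent given $Y$. Since $\sum_IR_I\leq R/2+G\leq R$, the two parities together use at most $B$ runs. The estimator $\MCB(g)$ is \eqref{eq:ue} with $H$ replaced by the sum of these averages.

\subsection{Unbiasedness for the original target}

\begin{proposition}\label{prop:unbiased}
For every algorithm $g$, we have $\E[\MCB(g)\,|\,Y]=\UE(g)$. In particular, $\MCB$ is universally unbiased.
\end{proposition}

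\begin{proof}
Define $\bar V_{\ell i}$ as in \eqref{eq:incr}, with $f_i$ in place of $F_i$. If $\sigma_{\ell i}\neq0$, then $X_i(t)=0$ for all $t\geq t_\ell$, so $V_{\ell i}=\bar V_{\ell i}$. Also $\sum_\ell\bar V_{\ell i}=f_i(X(t_0))$. Therefore
\begin{equation}\label{eq:decomp}
\hat H_I-H_I=\xi+\sum_{\ell=0}^K\xi_\ell,\qquad
\xi_\ell=\sum_{i\in I}(\sigma_{\ell i}-X_i)\Gamma_{\ell i},\qquad\Gamma_{\ell i}=\bar V_{\ell i}-V'_{\ell i},
\end{equation}
where $\xi$ is the first term of \eqref{eq:chain} minus its average over $J$. The variable $\Gamma_{\ell i}$ does not involve $(U_i,W_i)$, so every term has mean zero given $Y$. For bounded $g$, the estimator is bounded by a polynomial in $Y$, and hence is integrable.
\end{proof}

\section{Reducible variance}\label{sec:rvar}

Our first main result bounds the reducible variance in terms of the sensitivity at the true mean. The proof is in Appendix \ref{app:upper}.

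\begin{theorem}\label{thm:upper}
For each $A\geq1$, there are constants $C_0,C,n_0$ such that the following holds for $n\geq n_0$ and $B\geq C\log^2n$. For all $\mu$ and $g$ satisfying \eqref{eq:growth},
\[
\RVar(\MCB(g))\leq C\log^8n\cdot\frac{\sqrt{d(\mu)}}{B}\,\cS(g)+n^{-A}.
\]
\end{theorem}

The square root can be explained as follows. Consider $m$ coordinates with counts near $M$. Resampling a fraction $t$ of their bits changes each success probability by about $t/\sqrt M$. The joint law changes appreciably when $t^2m/M$ reaches 1. Below this level, the perturbed data are still typical under $\mu$, so $\cS(g)$ controls what $g$ does on them. Each run can therefore probe a fraction $\sqrt{M/m}$ of the coordinates, and $\sqrt{m/M}$ runs probe them all.

Two features of \eqref{eq:chain} are needed to realize this count. Nesting the levels makes the sums $\sum_iX_i\bar V_{\ell i}$ telescope along each path, and not only in expectation. The control path cancels the systematic movement of $f_i$ under perturbation, which would otherwise dominate at high counts.

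\section{Lower bounds}\label{sec:lower}

\subsection{Unbiased estimators}

The difficulty comes from not knowing $\mu$, so we allow each mean to vary on the scale of the noise. For $\mu^\circ\in\R_+^n$, let
\[
\cN(\mu^\circ)=\big\{\mu\in\R_+^n:|\mu_i-\mu_i^\circ|\leq2\sqrt{1+\mu_i^\circ}\ \text{ for all } i\big\}.
\]
On this set, $(1+\mu_i)/(1+\mu_i^\circ)\in[1/9,3]$, so $d(\mu)$ and $d(\mu^\circ)$ have the same order. The next theorem is proved in Appendix \ref{app:lower}. The estimator in it may know $\mu^\circ$.

\begin{theorem}\label{thm:lower}
For each $A\geq1$, there are constants $c>0$ and $n_0$ such that the following holds for $n\geq n_0$. Let $\|\mu^\circ\|_\infty\leq n^A$ and $1\leq B\leq c\sqrt{d(\mu^\circ)}/\log^{3/2}n$. For every universally unbiased $B$-run estimator $T$, there are $\mu\in\cN(\mu^\circ)$ and an algorithm $g$, with $h$ taking values in $[0,2]^n$, such that
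\[
\RVar(T)\geq\frac{c}{\sqrt{\log n}}\cdot\frac{\sqrt{d(\mu^\circ)}}{B}\,\big(\cS(g)+1\big).
\]
\end{theorem}

The hard algorithms score their input by how well it predicts the true means. The score is a proper scoring rule, so an estimator that alters the data lowers the score on average, whatever alteration it chooses. Once the score has dropped by about $\sqrt{m/M}$, the output says nothing about the terms in $H$. This limits the number of coordinates that one run can probe.

\subsection{Biased estimators at low counts}

At low counts, the cost is not due to unbiasedness. The following result applies to all estimators, including CB with any choice of $p$. It is proved in Appendix \ref{app:biased}.

\begin{theorem}\label{thm:biased}
There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\geq n_0$ and $1\leq B\leq\sqrt n/\log n$. For every $B$-run estimator $T$, there are $\mu\in[0,1]^n$ and an algorithm $g$, with $h$ taking values in $[0,2]^n$ and $\cS(g)\leq3n$, such that
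\[
\E\big[(T-\Err(g\,|\,Y))^2\big]\geq c\,n^{3/2}/B.
\]
\end{theorem}

On the same class, Proposition \ref{prop:hudson} and Theorem \ref{thm:upper} bound the mean squared error of $\MCB$ by $C(n+n^{3/2}\log^8n/B)$, for $B\geq C\log^2n$.

\subsection{Discussion of upper and lower bounds}

Theorem \ref{thm:upper}, applied with $A+2$ in place of $A$, and Theorem \ref{thm:lower} together answer the question in the introduction.

\begin{corollary}
Let $\|\mu^\circ\|_\infty\leq n^A$. Let $B^*$ be the least $B\geq1$ for which some universally unbiased $B$-run estimator has $\RVar\leq\cS(g)+n^{-A}$ for all $\mu\in\cN(\mu^\circ)$ and all $g$ obeying the growth bound in \eqref{eq:growth}. For $n\geq n_0$, with constants depending only on $A$,
\[
c\,\frac{\sqrt{d(\mu^\circ)}}{\log^{3/2}n}\leq B^*\leq C\sqrt{d(\mu^\circ)}\,\log^8n.
\]
\end{corollary}

If all means are near $M\geq1$, the cost is $1+\sqrt{n/M}$ up to logarithmic factors. The Gaussian situation, in which very few runs suffice, is therefore reached only when the counts are about as large as the dimension. In an image with uneven brightness, each pixel enters $d(\mu)$ in inverse proportion to one plus its mean, so the dim pixels weigh most.

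\section{Discussion}\label{sec:discussion}

Exact unbiasedness does not require a run per coordinate. Under polynomial growth conditions, about $\sqrt{d(\mu)}$ runs keep the added variance within the sensitivity bound on Hudson's estimator. In the local worst case, substantially fewer do not.

These results have limitations. We have not optimized the constants or logarithmic powers, and we make no claim about performance at practical sample sizes. The hard algorithms are artificial and are chosen together with $\mu$, so structured algorithms may need fewer runs. The set $\cN(\mu^\circ)$ allows means of order one where $\mu_i^\circ=0$, so the lower bound does not address a total count that is known to be much smaller than $n$. Finally, we do not know whether biased estimators can improve on $\sqrt{n/M}$ runs when $1\ll M\ll n$.

\appendix

\section{Proof of Proposition \ref{prop:hudson}}\label{app:hudson}

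For a vector-valued function $u$ of polynomial growth, let $\delta(u)(y)=\sum_i\big(y_iu_i(y-e_i)-\mu_iu_i(y)\big)$. We have
\begin{equation}\label{eq:conderr}
\Err(g\,|\,Y)=\E[\phi(\tilde Y)]-\phi(g(Y))+\langle h(Y),g(Y)\rangle-\langle h(Y),\mu\rangle.
\end{equation}
So the stated decomposition holds with $\zeta=\delta(u)(Y)$ and $u=h-\bar h$.

Hudson's lemma gives $\E[f\,\delta(u)]=\sum_i\mu_i\E[u_i\Delta_if]$, and direct expansion gives $\Delta_i\delta(u)=u_i+\delta(\Delta_iu)$. Using the first identity twice,
\[
\E[\zeta^2]=\sum_i\mu_i\Var(h_i(Y))+\sum_{i,j}\mu_i\mu_j\E[\Delta_jh_i\,\Delta_ih_j].
\]
Each term on the right is at most the first sum in \eqref{eq:sens}. For the first term, this is the Poisson Poincar\'e inequality $\Var(f(Y))\leq\sum_j\mu_j\E[(\Delta_jf(Y))^2]$ \citep{last}. For the second, it is Cauchy--Schwarz, with equality in the symmetric case. Both claims follow. \qed

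\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Take $n$ large enough that $2\leq L\leq n$. Call a term \emph{negligible} if it is at most $n^{C'}e^{-L/4}$, where $C'$ depends on $A$ but not on $C_0$. We write $a\preceq a'$ if $a\leq Ca'$ plus a negligible term, with $C$ depending only on $A$ and $C_0$. The two parities use independent noise, so we may treat one at a time.

\subsection{A regular event}

Let $\cG$ be the event that $|z_i-\mu_i|\leq\sqrt{L\mu_i}+L$ for all $i$. It depends only on $z$. Bernstein's inequality gives $\P(\cG^c)\leq2ne^{-L/2}$. We always have $|\hat H_I-H_I|\leq(n+\|Y\|_\infty)^{C'}$. By Cauchy--Schwarz, the contribution of $\cG^c$ to the reducible variance is therefore negligible.

On $\cG$, we have
\begin{equation}\label{eq:zmu}
\mu_i\leq2z_i+3L,\qquad z_i\leq\tfrac32(\mu_i+L).
\end{equation}
In particular, the last group obeys its nominal upper limit, and $|F_i|\leq n^{C'}$. If $z_i>100L$, then $|z_i-\mu_i|\leq2\sqrt{Lz_i}$, so $|\pi_i-1/2|\leq\sqrt{L/z_i}$. In a bright group this gives $\pi_i\in[0.4,0.6]$ and $|\pi_i-1/2|\leq0.15\,b$. Hence, in every group,
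\begin{equation}\label{eq:reg}
|\gamma-\pi_i|\leq b\,\pi_i,\qquad1-\pi_i\geq\frac1{5L}.
\end{equation}

Until Appendix \ref{app:sum}, fix a group $I$, and condition on a value of $z$ in $\cG$ and on $(Y_j)_{j\notin I}$. Then $F$ is a fixed function and \eqref{eq:pi} holds. Write $\partial_jf(x)=f(x^{j\to1})-f(x^{j\to0})$, and set
\[
\cD(f)=\sum_{j\in I}\pi_j\E[(\partial_jf(X))^2],\qquad
\cS_I=\sum_{i\in I}\pi_i\Big(\cD(F_i)+\E[(\partial_iF_i(X))^2]\Big).
\]
Since $f_i=F_i$ when $x_i=0$, and $f_i$ does not depend on $x_i$,
\begin{equation}\label{eq:fF}
\cD(f_i)\leq\cD(F_i)/(1-\pi_i)\leq5L\,\cD(F_i).
\end{equation}

\subsection{Two lemmas on the perturbation}

\begin{lemma}\label{lem:measure}
If $t\leq t_K$ and $0\leq Q\leq n^{C'}$, then $\E[Q(X(t))]\preceq\E[Q(X)]$.
\end{lemma}

\begin{proof}
The coordinates of $X(t)$ are independent with means $\pi_j+t(\gamma-\pi_j)$. The likelihood ratio of its law to that of $X$ is $\prod_j(1+c_j(x_j))$, where
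\[
c_j(1)=\frac{t(\gamma-\pi_j)}{\pi_j},\qquad c_j(0)=-\frac{t(\gamma-\pi_j)}{1-\pi_j}.
\]
If $\pi_j=0$, then $\gamma=0$ and we take $c_j=0$. By \eqref{eq:reg}, $|c_j|\leq\eta=5Ltb$, and $m\eta^2\leq1/(9L^2)$.

The sum $\sum_jc_j(X_j(t))$ has mean $\sum_j\E[c_j(X_j)^2]\leq m\eta^2\leq1/2$. By Hoeffding's inequality, it exceeds 1 with probability at most $\exp(-1/(8m\eta^2))\leq e^{-L}$. Where it is at most 1, the likelihood ratio is at most $e$. Thus $\E[Q(X(t))]\leq e\,\E[Q(X)]+n^{C'}e^{-L}$.
\end{proof}

\begin{lemma}\label{lem:incr}
If $t\leq t_K$ and $|f|\leq n^{C'}$, then $\E[(f(X(t))-f(X))^2]\preceq L(t+t^2mb^2)\,\cD(f)$.
\end{lemma}

\begin{proof}
We compare $X(t)$ with a perturbation that preserves the law of $X$. Independently over $j$, couple $W_j$ with $\hat W_j\sim\Ber(\pi_j)$ so that they differ with probability $|\gamma-\pi_j|$. Define $\hat X$ in the same way as $X(t)$, with $\hat W$ in place of $W$. If $f=\sum_Sf_S$ is the Hoeffding decomposition under the law of $X$, then
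\[
\E[(f(\hat X)-f(X))^2]=2\sum_S\big(1-(1-t)^{|S|}\big)\E[f_S^2]
\leq2t\sum_S|S|\,\E[f_S^2]
=2t\sum_j\pi_j(1-\pi_j)\E[(\partial_jf)^2],
\]
which is at most $2t\,\cD(f)$.

Let $N$ be the set of coordinates where $\hat X$ and $X(t)$ differ. It contains each $j$ independently, with probability at most $tb\pi_j$. A Chernoff bound gives $\P(|N|>2tmb+L)\leq e^{-L}$.

Move from $\hat X$ to $X(t)$ by switching each coordinate at an independent uniform time in $[0,1]$. Let $a_j$ be the value of $\partial_jf$ at the time of coordinate $j$. Given all variables attached to $j$, with switching time $v$, the other coordinates at that time are distributed as those of $X(vt)$. Lemma \ref{lem:measure} therefore gives $\E[\sum_{j\in N}a_j^2]\preceq tb\,\cD(f)$. Since $(f(X(t))-f(\hat X))^2\leq|N|\sum_{j\in N}a_j^2$,
\[
\E[(f(X(t))-f(\hat X))^2]\preceq(tmb+L)\,tb\,\cD(f).
\]
Combining the two bounds proves the lemma.
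\end{proof}

\subsection{The variance of one copy}

\begin{lemma}\label{lem:chain}
We have $\E[(\hat H_I-H_I)^2]\preceq L^4w_I\,\cS_I$.
\end{lemma}

\begin{proof}
We bound each term in \eqref{eq:decomp}. Since $t_0\leq1/m$, Lemma \ref{lem:incr} and \eqref{eq:fF} give
\[
\E[\xi^2]\leq m\sum_i\pi_i\E[(f_i(X)-f_i(X(t_0)))^2]\preceq L^2\cS_I.
\]
Now fix $\ell$. Write $t=t_\ell$, $r_i=\sigma_{\ell i}-X_i$ and $\Gamma_i=\Gamma_{\ell i}$, so that $\xi_\ell=\sum_ir_i\Gamma_i$.

\emph{Off-diagonal terms.} For $j\neq i$, let $\Gamma_i^{(j)}$ be $\Gamma_i$ computed with $U_j$ set to 1. It involves neither $(U_i,W_i)$ nor $(U_j,W_j)$. Because $r_i$ and $r_j$ are centered given $X$,
\[
\E[r_ir_j\Gamma_i\Gamma_j]=\E\big[r_ir_j(\Gamma_i-\Gamma_i^{(j)})(\Gamma_j-\Gamma_j^{(i)})\big].
\]
Moreover,
\[
|\Gamma_i-\Gamma_i^{(j)}|\leq a_{ij}=|\partial_jf_i(X(t_\ell))|+|\partial_jf_i(X(t_{\ell+1}))|,
\]
where the second term is absent if $\ell=K$. The variables $a_{ij}$ and $a_{ji}$ involve only coordinates other than $i$ and $j$, and $\E|r_i|\leq2\pi_i$. By Lemma \ref{lem:measure} and \eqref{eq:fF}, the off-diagonal terms sum to at most
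\[
4\sum_{i\neq j}\pi_i\pi_j\E[a_{ij}a_{ji}]\leq4\sum_{i\neq j}\pi_i\pi_j\E[a_{ij}^2]\preceq L\,\cS_I.
\]

\emph{Diagonal terms.} We have $\E[r_i^2\Gamma_i^2]\leq(2/t)\E[X_i\Gamma_i^2]$. We claim that
\begin{equation}\label{eq:diag}
\E[X_i\Gamma_i^2]\preceq\pi_i\Big(L^2(t+t^2mb^2)\,\cD(F_i)+1\{\ell=K\}\,\E[(\partial_iF_i(X))^2]\Big).
\end{equation}

In the dim group, $\Gamma_i=f_i(X(t_\ell))-f_i(X(t_{\ell+1}))$ if $\ell<K$. If $\ell=K$ and $X_i=1$, then $\Gamma_i=f_i(X(t_K))-f_i(X)-\partial_iF_i(X)$. Both expressions are independent of $X_i$. So \eqref{eq:diag} follows from Lemma \ref{lem:incr} and \eqref{eq:fF}.

In a bright group, $\pi_i\geq0.4$, so it suffices to bound $\E[\Gamma_i^2]$. Write $F_i=f_i+\Phi_i$, where $\Phi_i(x)=x_i\partial_iF_i(x)$. Split $V'_{\ell i}=\bar V'_{\ell i}+V''_{\ell i}$ accordingly, so that $\Gamma_i=(\bar V_{\ell i}-\bar V'_{\ell i})-V''_{\ell i}$. Given $X$, the variables $\bar V_{\ell i}$ and $\bar V'_{\ell i}$ are i.i.d. For $s\leq t_K$ we have $\Var(X_j(s)\,|\,X)\leq s$, so the Efron--Stein inequality and Lemma \ref{lem:measure} give
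\[
\E[\Var(f_i(X(s))\,|\,X)]\leq s\sum_j\E[(\partial_jf_i(X(s)))^2]\preceq s\,\cD(f_i).
\]
Hence $\E[(\bar V_{\ell i}-\bar V'_{\ell i})^2]\preceq t\,\cD(f_i)$. If $\ell<K$, Lemma \ref{lem:incr} gives $\E[(V''_{\ell i})^2]\preceq L(t+t^2mb^2)\cD(\Phi_i)$. If $\ell=K$, Lemma \ref{lem:measure} gives $\E[(V''_{Ki})^2]\preceq\E[(\partial_iF_i(X))^2]$. Since $1-\pi_i\geq0.4$, both $\cD(f_i)$ and $\cD(\Phi_i)$ are at most a constant times $\cD(F_i)$. This proves \eqref{eq:diag}.

\emph{Conclusion.} We have $tmb^2\leq w_I$ and $1/t_K=15L^2w_I$. So $\E[\xi_\ell^2]\preceq L^2w_I\cS_I$ for every $\ell$. Minkowski's inequality over the $K+2$ terms of \eqref{eq:decomp} completes the proof.
\end{proof}

\subsection{Summing over groups}\label{app:sum}

We first compare $\cS_I$ with $\cS(g)$. By \eqref{eq:pi}, $\pi_jz_j=\mu_j(1-\pi_j)$. The variable $\partial_jF_i(X)$ does not depend on $X_j$, and it equals $z_i\Delta_jh_i(Y)$ when $X_j=0$. Under the same conditioning as before, this gives
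\[
\pi_jz_j\,\E[(\partial_jF_i(X))^2]\leq\mu_jz_i^2\,\E[(\Delta_jh_i(Y))^2].
\]
On $\cG$, we have $\pi_iz_i\leq\mu_i$, $z_i/z_j\leq100L$ within a group, and $z_i\leq2L(1+\mu_i)$. Summing and removing the conditioning,
\begin{equation}\label{eq:SI}
\E\Big[1_{\cG}\sum_I\cS_I\Big]\leq CL\,\cS(g).
\end{equation}

Next, on $\cG$, each $i\in I$ satisfies $b^2\leq100L/z_i\leq600L^2/(1+\mu_i)$, by \eqref{eq:zmu}. Cauchy--Schwarz over the at most $G$ groups gives
\[
\sum_Iw_I\leq G+\big(600GL^2d(\mu)\big)^{1/2}\leq CL^{3/2}\sqrt{d(\mu)}.
\]
Since $R\geq B/(8K+16)$, it follows that $w_I/R_I\leq CL^{5/2}\sqrt{d(\mu)}/B$.

The numbers $R_I$ depend only on $z$, and the copies are independent and unbiased given $Y$. Lemma \ref{lem:chain} and \eqref{eq:SI} therefore give
\[
\RVar(\MCB(g))\preceq L^{15/2}\,\frac{\sqrt{d(\mu)}}B\,\cS(g).
\]
Choose $C_0$ so that the negligible term is at most $n^{-A}$. \qed

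\section{Proofs for Section \ref{sec:lower}}

In both proofs we construct $h$ with values in $[0,2]^n$, and take $g=h/2$ or $g=e^{h/2}$ according to the loss. We draw $(\mu,h)$ from a prior and then draw $Y$ from $\mu$. A lower bound on the average risk then holds for some fixed pair $(\mu,g)$.

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

For $M\in\{1,2,4,\dots\}$, let $I=\{i:M\leq1+\mu_i^\circ<2M\}$ and $m=|I|$. Choose $M$ to maximize $\tau=\sqrt{m/M}$. There are $O(\log n)$ nonempty classes, so $\tau^2\geq(d(\mu^\circ)-1)/(C\log n)$. For small $c$, the hypothesis on $B$ implies $d(\mu^\circ)\geq2$ and
\begin{equation}\label{eq:Btau}
B\log n\leq\tau.
\end{equation}
In particular, we may assume $\tau\geq8$. It suffices to construct a prior under which $\cS(g)\leq Cm$ always, and $\E[(T-\UE(g))^2]\geq c'm\tau/B$.

\paragraph{The means.}
For $i\in I$, draw $s_i$ independently and uniformly from $\{1,2\}$, and set $\mu_i=\mu_i^\circ+s_i\sqrt{1+\mu_i^\circ}$. Then $\mu_i\in[M,6M]$. For $i\notin I$, set $\mu_i=\mu_i^\circ$.

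Let $q_i(\cdot\,|\,y)$ be the posterior law of $s_i$ given $Y_i=y$. Its log odds $\lambda_i(y)$ are affine in $y$. The slope is the logarithm of the ratio of the two means, and lies in $[c'M^{-1/2},M^{-1/2}]$.

Given $s_i$, the variance of $\lambda_i(Y_i)$ is at most 6. Its absolute mean is a Kullback--Leibler divergence between the two Poisson laws, which is at most 1. Hence $\P(|\lambda_i(Y_i)|>11)\leq7/121<1/16$. The Paley--Zygmund inequality gives $\P(Y_i\geq M/2)\geq1/8$. So the set
\[
I_Y=\{i\in I:Y_i\geq M/2,\ |\lambda_i(Y_i)|\leq11\}
\]
satisfies $\E|I_Y|\geq m/16$.

\paragraph{The algorithm.}
Define the score, and a truncated and rounded version of it, by
\[
u(y)=\sum_{i\in I}\log q_i(s_i\,|\,y_i),\qquad v(y)=M^{-1/2}\big\lfloor M^{1/2}\max\{u(y),-n^2\}\big\rfloor.
\]
Then $|\Delta_jv|\leq2M^{-1/2}$, and $v$ takes values in a fixed set of size at most $n^{A+3}$. Let $\psi(x)=(1-|x|)_+$. Draw independent fair signs $\epsilon_{i,a,k}$ for $i\in I$, $a\in\Z_+$ and $k\in\Z$. Set $h_i=1$ for $i\notin I$, and
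\[
h_i(y)=1+\frac1M\sum_{k\in\Z}\psi\Big(\frac{v(y)}\tau-k\Big)\epsilon_{i,y_i,k},\qquad i\in I.
\]
The weights sum to 1, so $h_i\in[0,2]$ and $|\Delta_ih_i|\leq2/M$. For distinct $i,j\in I$, we have $|\Delta_jh_i|\leq4/(M^{3/2}\tau)=4/(M\sqrt m)$. All other differences vanish. Thus $\cS(g)\leq Cm$.

Let $k^*$ be an integer nearest to $v(Y)/\tau$. Call $\eta_i=\epsilon_{i,Y_i-1,k^*}$, for $i\in I_Y$, the \emph{key signs}. We have $|v(Y-e_i)-v(Y)|/\tau\leq1/4$. So by \eqref{eq:ue},
\begin{equation}\label{eq:key}
\UE(g)=-\sum_{i\in I_Y}\omega_i\eta_i+(\text{terms free of the key signs}),\qquad
\omega_i=\frac{Y_i}M\,\psi\Big(\frac{v(Y-e_i)}\tau-k^*\Big)\geq\frac18.
\end{equation}
Say that a run at $y$ \emph{uses} $\eta_i$ if $y_i=Y_i-1$ and $\psi(v(y)/\tau-k^*)>0$. Otherwise its output does not depend on $\eta_i$. Let $\cU$ be the set of $i\in I_Y$ whose key sign is used by some run.

\paragraph{Few key signs are used.}
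Condition on $Y$, all the signs $\epsilon$, and the seed. The $s_i$ are then independent with laws $q_i(\cdot\,|\,Y_i)$. The output $h(y)$ depends on $s$ only through $v(y)$. So each input is determined by $v(Y)$ and the values of $v$ at earlier inputs. All inputs therefore lie in a set of at most $n^{(A+4)B}$ candidates that does not depend on $s$.

For a candidate $y$, let $\kappa(y)$ be the number of $i\in I_Y$ with $y_i=Y_i-1$. Taking the expectation over $s$,
\[
\E\big[e^{(u(y)-u(Y))/2}\big]=\prod_{i\in I}\ \sum_{a=1}^2\sqrt{q_i(a\,|\,y_i)\,q_i(a\,|\,Y_i)}\leq e^{-c'\kappa(y)/M}.
\]
Indeed, every factor is at most 1. For each $i$ counted by $\kappa(y)$, the two log odds lie in $[-12,12]$ and differ by at least a constant times $M^{-1/2}$, so the factor is at most $1-c'/M$.

Suppose that $u(Y)>-n^2/2$ and that $y$ uses a key sign. Then $|v(y)-v(Y)|\leq3\tau/2$, so neither score is truncated, and $u(y)\geq u(Y)-2\tau$. By Markov's inequality, this has probability at most $e^{\tau-c'\kappa(y)/M}$. Take a union bound over the candidates and use \eqref{eq:Btau}. For $C$ large, the probability that $u(Y)>-n^2/2$ and some run uses more than $CM\tau$ key signs is at most $1/n$.

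Unconditionally, $\E[-u(Y)]$ is a sum of $m$ conditional entropies of binary variables, so it is at most $n$. Hence $\P(u(Y)\leq-n^2/2)\leq2/n$. It follows that, for large $n$,
\begin{equation}\label{eq:used}
\E|\cU|\leq CBM\tau+3\leq m/32,
\end{equation}
where the last step uses \eqref{eq:Btau} and $M\tau^2=m$.

\paragraph{Unbiasedness forces variance.}
Let $Z=T-\UE(g)$, and assume $\E[Z^2]<\infty$, since otherwise there is nothing to prove. Let $W=\sum_{i\in\cU}\eta_i$.

Given $Y$, $s$, the seed and all other signs, the key signs are independent and fair. Read them in order of first use. Each is selected before its value is seen, so $W$ is a stopped martingale with unit increments, and $\E[W^2]=\E|\cU|$.

Universal unbiasedness gives $\E[Z\,|\,Y,s,\epsilon]=0$. Hence $\E[Z\sum_{i\in I_Y}\eta_i]=0$. If $i\in I_Y\setminus\cU$, then flipping $\eta_i$ changes neither $T$ nor $\cU$. By \eqref{eq:key}, it also leaves $Z-\omega_i\eta_i$ unchanged. Therefore
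\[
-\E[ZW]=\E\Big[Z\sum_{i\in I_Y\setminus\cU}\eta_i\Big]=\E\Big[\sum_{i\in I_Y\setminus\cU}\omega_i\Big]\geq\frac18\Big(\frac m{16}-\frac m{32}\Big)=\frac m{256}.
\]
By Cauchy--Schwarz and \eqref{eq:used}, $\E[Z^2]\geq c'm^2/(BM\tau)=c'm\tau/B$. \qed

\subsection{Proof of Theorem \ref{thm:biased}}\label{app:biased}

\paragraph{The prior.}
Draw the $\mu_i$ independently from $\{0,1/2,1\}$, with probabilities proportional to $(3/4,\,e^{1/2}/8,\,e/8)$. Given $Y_i=0$, these become $(3/4,1/8,1/8)$. Also $\P(Y_i=0)>3/4$. Let $\chi_i=0,-1,1$ for the three values of $\mu_i$, respectively. Let $s_i=1$ if $\mu_i>0$, and $s_i=-1$ otherwise.

Put $\theta_0=(128B\sqrt n)^{-1/2}$, and draw $\theta$ uniformly from $\{-\theta_0,\theta_0\}$. Given $(\mu,\theta)$, draw independent signs $\epsilon_i$ with means $\theta\chi_i$. Let $u_0=n\P(Y_1>0)$ and $\psi(x)=\min\{1,(2-|x|)_+\}$, and define
\[
u(y)=\sum_is_i1\{y_i>0\},\qquad h_i(y)=1+1\{y_i=0\}\,\epsilon_i\,\psi\Big(\frac{u(y)-u_0}{\sqrt n}\Big).
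\]
Then $|\Delta_ih_i|\leq1$, and $|\Delta_jh_i|\leq n^{-1/2}$ for $j\neq i$. So $\cS(g)\leq3n$.

Let $N=\{i:Y_i=0\}$, so that $u(Y)=n-|N|$. By Chebyshev's inequality, $|u(Y)-u_0|\leq\sqrt n$ with probability at least $3/4$. Fix such a $Y$. Then $|N|\geq n/2$ for large $n$, and $\theta$ is still uniform.

\paragraph{The runs do not reveal $\theta$.}
For $i\in N$, the two positive means are equally likely and have opposite $\chi_i$. So, under either value of $\theta$, the sign $\epsilon_i$ is fair and independent of $s_i$, and $\P(s_i=1)=1/4$. In particular, $\E[3^{s_i}]=1$.

Given $\theta$, $\epsilon$ and the seed, each input is determined by earlier values of $u$. So all inputs lie among at most $(2n+1)^B$ candidates. For each candidate $y$,
\[
\P\Big(\sum_{i\in N:\,y_i>0}s_i\geq\sqrt n\Big)\leq3^{-\sqrt n}.
\]
Since $B\leq\sqrt n/\log n$, none of these events occurs, with probability $1-o(1)$. In that case, an input that sets more than $4\sqrt n$ positive counts of $Y$ to zero has $u(y)<u_0-2\sqrt n$, and its output is constant. So the runs involve at most $4B\sqrt n$ of the signs $\epsilon_i$ with $i\notin N$.

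Give the estimator $s$ and $(\epsilon_i)_{i\in N}$, whose law is free of $\theta$. Given $\theta$, the remaining signs are independent, with means $\theta\,\E[\chi_i\,|\,Y_i]$. Each one that is read adds at most $4\theta_0^2$ to the Kullback--Leibler divergence between the two values of $\theta$. Stop the procedure before it reads more than $4B\sqrt n$ of them. The chain rule bounds the divergence by $1/8$, and Pinsker's inequality bounds the total variation distance by $1/4$. Stopping matters only with probability $o(1)$. So, for large $n$, every test of the sign of $\theta$ errs with probability at least $1/3$.

\paragraph{The test error does reveal $\theta$.}
By \eqref{eq:conderr}, $\Err(g\,|\,Y)$ is a known function of $g(Y)$ plus
\[
\E[\phi(\tilde Y)\,|\,\mu]-\sum_i\mu_i-\sum_{i\in N}\mu_i\epsilon_i.
\]
Given $(Y,\theta)$, this is a sum of $n$ independent bounded terms. Its mean is $\rho(Y)-\theta|N|/16$ for a known function $\rho$. Since $n\theta_0^2\geq(\log n)/128$, it lies within $n\theta_0/64$ of that mean with probability $1-o(1)$.

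If it does, and if $|T-\Err(g\,|\,Y)|<n\theta_0/64$, then subtracting the known terms from $T$ recovers the sign of $\theta$. Hence the last inequality fails with conditional probability at least $1/4$, for large $n$. Averaging over $Y$,
\[
\E[(T-\Err(g\,|\,Y))^2]\geq\frac3{16}\Big(\frac{n\theta_0}{64}\Big)^2=c\,\frac{n^{3/2}}B.
\]
This proves the theorem. \qed

\end{document}
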